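\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal O}
\newcommand{\Od}{{\mathcal O_d}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{Admissible targets in the robust Stackelberg control\\ of a parabolic equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In robust Stackelberg control of the heat equation, a leader drives the state to zero at time $T$ while a follower tracks a target against the worst disturbance. The target is usually assumed to vanish exponentially at $T$. We study which targets are in fact admissible, that is, allow the leader to steer the follower's optimality system to zero.

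Suppose that the nonlinearity is analytic near the origin, the follower's region is $C^1$ and the two penalization parameters are distinct. We prove that a smooth, time-independent, admissible target has the unique continuation property outside the leader's region. Suppose also that the parameters are large and that this region is a regular open set without holes which meets the observation region. Then a smooth, compactly supported, time-independent target is admissible if and only if it is supported in the closure of the leader's region.

For the linear equation and targets $\phi(T-t)g(x)$, we show, under a condition on the support of $g$, that the Laplace transform of $\phi$ must be $O(e^{-c\sqrt p})$. For overlapping regions, large parameters and large $c$, this bound is also sufficient. For such targets, exponential decay in mean is therefore necessary when $\phi\ge0$, but not when $\phi$ oscillates.
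\end{abstract}

\section{Introduction}

Fix $T>0$ and a bounded connected open set $\Omega\subset\R^N$, $N\ge1$, of class $C^2$. Put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. Let $\omega$, $\cO$ and $\Od$ be nonempty open subsets of $\Omega$, the first two disjoint. The system studied here is
\begin{equation}\label{state}
\begin{cases}
y_t-\Delta y+f(y)=h\chi_\omega+v\chi_{\cO}+\psi\quad\text{in }Q,\\
y=0\quad\text{on }\Sigma,\qquad y(\cdot,0)=y_0\in L^2(\Omega),
\end{cases}
\end{equation}
where $f\in C^2(\R)$, $f(0)=0$, and $f'$, $f''$ are bounded. The function $\psi$ is a disturbance. The two controls have separate tasks:
\begin{enumerate}
\item the \emph{follower} $v$ keeps $y$ close to a target $y_d$ in $\Od$, against the worst $\psi$;
\item the \emph{leader} $h$ anticipates the outcome of this game and has to obtain $y(\cdot,T)=0$.
\end{enumerate}

Hierarchic control of this kind goes back to Lions \cite{Lions}. Exact terminal constraints were treated by Araruna, Fern\'andez-Cara and Santos \cite{AFS}. The disturbance was brought in by Hern\'andez-Santamar\'ia and de Teresa \cite{HdT}, whose paper is our starting point. Their scheme has since been adapted to boundary controls \cite{HP}, to the Navier--Stokes and Kuramoto--Sivashinsky equations \cite{MdT,MB}, and to stochastic equations \cite{EOR}.

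The standard hypothesis on the target in this theory is
\begin{equation}\label{decay}
\iint_{\Od\times(0,T)}\rho^2|y_d|^2\,dx\,dt<\infty,
\end{equation}
where $\rho$ is a Carleman weight. In \cite{HdT} one can take $\rho(t)=e^{\kappa/(T-t)}$. A similar condition appears for insensitizing controls \cite{dT}. It forces the follower to agree with the leader, to infinite order, at the final time. In particular it excludes every nonzero \emph{set point}, that is, every nonzero target independent of time. So it leaves open whether the hierarchy works when the two players want different things.

We show that there is a real obstruction, and that it is not a lack of smoothness. Under the hypotheses of Corollary \ref{cor} below, no leader control succeeds if the set point is a $C^\infty$ bump, however small, whose support is not contained in $\overline\omega$. Inside $\omega\cap\Od$, on the other hand, no decay is needed. For the linear equation and targets with a fixed spatial profile, we identify the condition that replaces \eqref{decay}, up to the value of a constant. We know of no earlier necessary condition on the target, with or without disturbance.

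\subsection{The control problem}

For $\ell,\gamma>0$ and a given $h\in L^2(\omega\times(0,T))$, the follower minimizes and the disturbance maximizes
\[
J(v,\psi;h)=\frac12\iint_{\Od\times(0,T)}|y-y_d|^2+\frac{\ell^2}2\iint_{\cO\times(0,T)}|v|^2-\frac{\gamma^2}2\iint_Q|\psi|^2 .
\]
By \cite{HdT}, every saddle point has the form $\bar v=-\ell^{-2}q|_{\cO}$, $\bar\psi=\gamma^{-2}q$, where
\begin{equation}\label{OS}
\begin{cases}
y_t-\Delta y+f(y)=h\chi_\omega+kq&\text{in }Q,\\
-q_t-\Delta q+f'(y)q=(y-y_d)\chi_{\Od}&\text{in }Q,\\
y=q=0\ \text{ on }\Sigma,\quad y(\cdot,0)=y_0,\quad q(\cdot,T)=0,
\end{cases}
\qquad k=\frac1{\gamma^2}-\frac1{\ell^2}\chi_{\cO}.
\end{equation}
Solutions are taken in $L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$.

\begin{definition}
A target $y_d\in L^2(\Od\times(0,T))$ is \emph{admissible for $y_0$} if there are $h\in L^2(\omega\times(0,T))$ and a solution of \eqref{OS} with $y(\cdot,T)=0$. It is \emph{admissible} if it is admissible for at least one $y_0\in L^2(\Omega)$.
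\end{definition}

If a target is not admissible, then no initial datum, leader control and saddle point give $y(\cdot,T)=0$.

We write $U=\Omega\setminus\overline\omega$. A \emph{cell} is a connected open subset of $U$ on which $k$ is a nonzero constant. If $\ell\ne\gamma$, every component of $U\setminus\partial\cO$ is a cell.

\subsection{Main results}

The first theorem requires no largeness of $\ell$ and $\gamma$.

\begin{theorem}\label{rigid}
Let $f$ be real analytic near $0$. Let $y_d\in L^\infty(\Od)$ be an admissible set point, and put $g=y_d\chi_{\Od}$.
\begin{enumerate}
\item[(i)] If $g$ vanishes on a nonempty open subset of a cell $W$, then $g=0$ in $W$.
\item[(ii)] Assume also that $\ell\ne\gamma$, that $\cO$ is of class $C^1$, and that $y_d$ is the restriction of a function in $C^\infty(\Omega)$. Then the same conclusion holds for every connected component $W$ of $U$.
\end{enumerate}
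\end{theorem}

Since $g=0$ outside $\Od$, the vanishing hypothesis is automatic unless $W\subset\overline{\Od}$.

For the converse, let $d(x)$ be the distance from $x$ to $\R^N\setminus(\omega\cap\Od)$.

\begin{theorem}\label{suff}
Assume that $\omega\cap\Od\neq\emptyset$. There are $\ell_0,\kappa>0$ with the following property. If $\ell,\gamma\ge\ell_0$ and
\begin{equation}\label{newweight}
\iint_{\Od\times(0,T)}\rho_*^2|y_d|^2<\infty,\qquad \rho_*(x,t)=\min\big\{e^{\kappa/(T-t)},\,d(x)^{-2}\big\},
\end{equation}
then $y_d$ is admissible for every $y_0\in L^2(\Omega)$.

The pair $(\bar v,\bar\psi)$ so obtained is the unique saddle point of $J(\cdot,\cdot;h)$ if $f$ is linear. The same holds for nonlinear $f$ if $N\le6$ and $\ell,\gamma$ exceed a threshold that also depends on $\|y_0\|_{L^2}$ and $\|\rho_*y_d\|_{L^2}$.
\end{theorem}

\begin{corollary}\label{cor}
Let $f$ be real analytic near $0$, let $\cO$ be of class $C^1$, and let $\omega\cap\Od\ne\emptyset$. Assume that $\omega$ is the interior of $\overline\omega$ and that the closure of each component of $U$ meets $\partial\Omega$. Let $\ell,\gamma\ge\ell_0$ be distinct, and let $y_0\in L^2(\Omega)$. Then a set point $y_d\in C_c^\infty(\Od)$ is admissible for $y_0$ if and only if
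\[
\operatorname{supp}y_d\subset\overline\omega .
\]
\end{corollary}

Next we let the amplitude of the target vary. For $\phi\in L^2(0,T)$ put $\hat\phi(p)=\int_0^Te^{-ps}\phi(s)\,ds$, and consider the condition
\begin{equation}\label{laplace}
|\hat\phi(p)|\le Ce^{-c\sqrt p}\qquad\text{for all real }p\ge0 .
\end{equation}

\begin{theorem}\label{profile}
Let $f=0$ and $y_d(x,t)=\phi(T-t)g(x)$, where $\phi\in L^2(0,T)$ and $g\in L^2(\Od)$ is extended by zero.
\begin{enumerate}
\item[(i)] Suppose that $g$ vanishes on a nonempty open subset of a cell $W$, but not on all of $W$. If $y_d$ is admissible, then \eqref{laplace} holds for some $c,C>0$.
\item[(ii)] Suppose that $\omega\cap\Od\ne\emptyset$ and $\ell,\gamma\ge\ell_0$. If \eqref{laplace} holds with $c>4\sqrt\kappa$, then $y_d$ is admissible for every $g$ and every $y_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{itemize}
\item If $\phi\ge0$, then \eqref{laplace} with $p=c^2/(4s^2)$ gives $\int_0^s\phi\le Ce^{-c^2/(4s)}$. If $\phi$ is also nondecreasing, then $s\phi(s)\le\int_0^{2s}\phi$. For such targets, in the situation of (i), hypothesis \eqref{decay} is thus \emph{necessary}, up to the value of $\kappa$.

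\item The amplitude $\phi(s)=\sin(b/s)$ does not tend to zero. Rotating the path of integration by $\pm\pi/4$ shows that it satisfies \eqref{laplace} with $c=\sqrt b$. So, under the hypotheses of (ii), it is admissible with every profile when $b>16\kappa$.

\item A fixed profile is needed in (i). Let $f=0$ and $\zeta\in C_c^\infty(W\cap\Od)$, where $W$ is a cell. Then $y=k(T-t)^2\zeta$ is the first component of a solution of \eqref{OS} with $h=0$ and $y_d=2\zeta+(T-t)^2(k\zeta-\Delta^2\zeta)$.

\item Theorems \ref{rigid}(i) and \ref{profile}(i) also hold, with the same proofs, for the classical game without disturbance. There $k=-\ell^{-2}\chi_{\cO}$, and the components of $\cO$ are cells. The disturbance spreads the obstruction from $\cO$ to the rest of $U$.

\item Theorem \ref{rigid} persists under the pointwise constraints $v\in E_1$, $\psi\in E_2$ of \cite{HdT}, if $0$ is interior to both intervals. Indeed $q$ is continuous in $U\times(0,T]$ and vanishes at $T$. The constraints are therefore inactive in the small cylinders used in the proof.
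\end{itemize}
\end{remark}

The main observation is that, in a cell, a solution of \eqref{OS} with a set point and $y(\cdot,T)=0$ can be continued past $T$ as a solution of the same equations. This is a local form of the time reversal symmetry of the Onsager--Machlup action \cite{OM}. It yields Gevrey regularity in time, after which a Carleman inequality propagates the zeros of the target. The continuation breaks down on $\partial\cO$, and there we use the Hamiltonian of the game instead.

Related phenomena are known for a single heat equation: the analyticity of reachable states \cite{MRR,DE}, space-like unique continuation \cite{EF,AV}, and the determination of time-independent sources \cite{BK}. Those results do not apply to \eqref{OS}, which couples a forward and a backward equation through discontinuous coefficients.

Section \ref{sec:final} analyzes \eqref{OS} near $t=T$. Section \ref{sec:obs} contains the observability estimates and the proof of Theorem \ref{suff}. Theorem \ref{rigid} and Corollary \ref{cor} are proved in Section \ref{sec:rigid}, and Theorem \ref{profile} in Section \ref{sec:profile}.

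\section{The robust control problem near the final time}\label{sec:final}

In this section $y_d\in L^\infty(\Od)$ is an admissible set point and $g=y_d\chi_{\Od}$. We use the variable $s=T-t$ and write $u^{(n)}=\partial_s^nu$. In $U\times(0,T)$,
\begin{equation}\label{loc}
y_s+\Delta y=f(y)-kq,\qquad q_s-\Delta q=-f'(y)q+\chi_{\Od}y-g,
\end{equation}
and $y=q=0$ at $s=0$.

We use the local $W^{2,1}_p$ estimates for the heat equation \cite{LSU}. For $\partial_s+\Delta$ they hold up to $s=0$ with no condition there. For $\partial_s-\Delta$ they hold up to $s=0$ when the solution vanishes there. By bootstrap, $y,q\in W^{2,1}_p(B\times(0,T/2))$ for all $p<\infty$ and all balls $B\Subset U$. In particular $y$ and $q$ are continuous, and small for small $s$.

We also use the standard absorption lemma \cite[Lemma 6.1]{Giusti}. If a bounded function $\Phi\ge0$ satisfies
\begin{equation}\label{absorb}
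\Phi(r)\le\tfrac12\Phi(r')+M(r'-r)^{-\beta}\qquad(r_0\le r<r'\le r_1),
\end{equation}
then $\Phi(r_0)\le C_\beta M(r_1-r_0)^{-\beta}$.

\subsection{Order of vanishing}

This subsection does not use the analyticity of $f$. Put $[x,s]=|x|+\sqrt s$.

\begin{lemma}\label{order}
Let $x_0\in U$ and $|g(x)|\le M|x-x_0|^m$, with $m\ge0$ an integer. Then, near $(x_0,0)$,
\[
|q|\le C[x-x_0,s]^{m+2},\qquad |y|\le C[x-x_0,s]^{m+4}.
\]
For given $m$ and $M$, the estimate is uniform for $x_0$ in compact subsets of $U$.
\end{lemma}

\begin{proof}
Take $x_0=0$. It suffices to prove the following claim. If $u\in W^{2,1}_p$ for all $p<\infty$ near the origin, $u(\cdot,0)=0$ and $u_s\pm\Delta u=O([x,s]^j)$, then $u=O([x,s]^{j+2})$. Indeed, repeated application to \eqref{loc} gives $y,q=O([x,s]^{m+2})$, and one more application gives the bound for $y$.

After multiplication by a cutoff, $u$ has bounded support and $F=u_s\pm\Delta u$ satisfies $|F|\le C[x,s]^j$ in $\R^N\times(0,\infty)$. For the minus sign, the claim follows from Duhamel's formula.

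For the plus sign, $u(s)=-\int_s^\infty e^{(s'-s)\Delta}F(s')\,ds'$. Given $r>0$, write $u=u_1+u_2$, where $u_1$ is the contribution of the set $\{[x,s]\le4r\}$. Then $|u_1|\le Cr^{j+2}$. In $B_r\times[0,r^2)$ we have $\partial_su_2=-\Delta u_2$, and differentiation of the heat kernel gives
\begin{equation}\label{u2}
|\partial_x^\beta\partial_s^iu_2|\le Cr^{j+2-|\beta|-2i}\qquad\text{if }|\beta|+2i\ge j+3 .
\end{equation}
At $s=0$ we have $|u_2|=|u_1|\le Cr^{j+2}$. By interpolation in $x$ and the equation, the bound \eqref{u2} holds at $s=0$ for all $\beta$ and $i$. Taylor's formula in $s$ now gives $|u_2|\le Cr^{j+2}$ in $B_r\times[0,r^2)$.
\end{proof}

The next lemma is in the spirit of the corner scattering argument of \cite{BPS}.

\begin{lemma}\label{nojump}
Let $E$ be an open set of class $C^1$ near a point $x_0\in U\cap\partial E$. Assume that, near $x_0$, the function $k$ equals a constant $k_+\ne0$ a.e.\ in $E$ and a constant $k_-$ a.e.\ outside $E$. Assume also that $g=\tilde g\chi_E$ near $x_0$, with $\tilde g\in C^\infty$. Then $\tilde g$ vanishes to infinite order at $x_0$.
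\end{lemma}

\begin{proof}
Take $x_0=0$, with inner normal $e_N$. Suppose that the Taylor series of $\tilde g$ starts with a homogeneous polynomial $P\ne0$ of degree $m$. By Lemma \ref{order}, the functions $r^{-m-4}y(rx,r^2s)$ and $r^{-m-2}q(rx,r^2s)$ have local weak-$*$ limits $y_*$ and $q_*$ of polynomial growth, along a sequence $r\to0$. In $\R^N\times(0,\infty)$ they solve
\[
\partial_sy_*+\Delta y_*=-k_*q_*,\qquad \partial_sq_*-\Delta q_*=-P\chi_{\{x_N>0\}},
\]
with zero data at $s=0$ in the weak sense. Here $k_*=k_\pm$ for $\pm x_N>0$. By uniqueness,
\[
q_*(s)=-\int_0^se^{s'\Delta}(P\chi_{\{x_N>0\}})\,ds' .
\]

Let the Fourier transform of $\varphi_0$ belong to $C_c^\infty(\{\xi_N>0\})$. Then $e^{s\Delta}\varphi_0$ decays rapidly in $(x,s)$. Testing the first equation with it gives
\begin{equation}\label{orth}
\int_0^\infty\!\!\int k_*q_*\,e^{s\Delta}\varphi_0\,dx\,ds=0 .
\end{equation}
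Derivatives in $x'=(x_1,\dots,x_{N-1})$ can be moved from $\varphi_0$ to $P$, and one such derivative of $P$ is a nonzero multiple of $x_N^n$ for some $n\ge0$. Integrating in $x'$, we are reduced to $N=1$ and $P=x^n$.

Define $q_\eps$ like $q_*$, with $x^ne^{-\eps x}$ in place of $x^n$. For $\xi>0$ and $x>0$,
\[
(\xi^2-\partial_x^2)^{-1}(k_*e^{i\xi\,\cdot})(x)=\frac1{2\xi^2}\Big(k_+e^{i\xi x}+\frac{k_--k_+}{1+i}e^{-\xi x}\Big).
\]
Therefore
\[
\int_0^\infty\!\!\int k_*q_\eps e^{i\xi x-\xi^2s}\,dx\,ds=-\frac{n!}{2\xi^4}\Big(\frac{k_+}{(\eps-i\xi)^{n+1}}+\frac{k_--k_+}{(1+i)(\eps+\xi)^{n+1}}\Big).
\]
Integrate against a function in $C_c^\infty(0,\infty)$, let $\eps\to0$ and use \eqref{orth}. We obtain
\[
(1+i)\,i^{n+1}k_+=k_+-k_- .
\]
This is impossible, because the left-hand side is not real.
\end{proof}

Take $k_+=k_-$ in this lemma. It shows that a nonzero constant is never admissible if $\Od$ has a $C^1$ boundary point in a cell, even when $f$ is not analytic.

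\subsection{Continuation beyond the final time}

For the rest of the section $f$ is analytic near $0$. We work at times so small that $y$ stays in a compact interval on a neighborhood of which $f$ is analytic.

\begin{lemma}\label{interior}
Let $(y,q)$ solve \eqref{loc} in $B_r(x_1)\times(s_1-r^2,s_1+r^2)$, with $r\le1$. Assume that $|y|+|q|+|g|\le\eta\le M$ there. Then all $s$-derivatives of $(y,q)$ are continuous, and
\[
|(y,q)^{(n)}(x_1,s_1)|\le C_{n,M}\,r^{-2n}\eta .
\]
\end{lemma}

\begin{proof}
Rescale to $r=1$. The right-hand sides of \eqref{loc} are $O(\eta)$, so $(y,q)$ is $O(\eta)$ in $W^{2,1}_p$ on smaller cylinders. The functions $k$, $\chi_{\Od}$ and $g$ do not depend on $s$. We may thus take difference quotients in $s$ and repeat the estimate. Every term of the differentiated right-hand sides contains at least one $s$-derivative of $(y,q)$, and hence is $O(\eta)$ in every $L^p$.
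\end{proof}

\begin{lemma}\label{reflect}
In a cell, the formulas
\begin{equation}\label{ext}
y(x,-s)=y(x,s),\qquad q(x,-s)=q(x,s)+\frac2k\,y_s(x,s)\qquad(s>0)
\end{equation}
extend $(y,q)$ to a solution of \eqref{loc} across $s=0$. If $B_r(x_1)$ is a cell, $r\le1$, and $|y|+|q|+|g|\le\eta$ in $B_r(x_1)\times(0,r^2)$, then the extension is bounded by $Cr^{-2}\eta$ in $B_{r/2}(x_1)\times(-r^2/4,r^2/4)$.
\end{lemma}

\begin{proof}
The function $z=y_s$ solves
\begin{equation}\label{zeq}
z_s+\Delta z+kq_s=f'(y)z .
\end{equation}
Hence $z$ is locally in $W^{2,1}_p$ up to $s=0$, and scaling gives $|z|\le Cr^{-2}\eta$ on the smaller half-cylinder. Letting $s\to0$ in the first equation of \eqref{loc} gives $z(\cdot,0)=0$.

So $\tilde q=q+2z/k$ vanishes at $s=0$. Since $k$ is constant, \eqref{loc} and \eqref{zeq} give
\[
-y_s+\Delta y=f(y)-k\tilde q,\qquad -\tilde q_s-\Delta\tilde q=-f'(y)\tilde q+\chi_{\Od}y-g .
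\]
These are the equations \eqref{loc} for the reflected pair. The traces at $s=0$ agree, so the equations hold across $s=0$.
\end{proof}

Call $x_0\in U$ \emph{regular} if there are $R>0$ and a constant $k_0\ne0$ such that all $s$-derivatives of $(y,q)$ are bounded in $B_R(x_0)\times(0,R)$ and
\begin{equation}\label{odd}
y^{(n+1)}(\cdot,0)=-k\,q^{(n)}(\cdot,0)=-k_0\,q^{(n)}(\cdot,0)\quad\text{a.e.\ in }B_R(x_0),\ \text{for every odd }n .
\end{equation}

\emph{Every point of a cell is regular.} Indeed, the extension \eqref{ext} is smooth in $s$ by Lemma \ref{interior}. The functions $y$ and $f(y)$ are even in $s$, so \eqref{odd} follows by differentiating the first equation of \eqref{loc} $n$ times.

Near a regular point, the second equation gives
\begin{equation}\label{gtrace}
g=-q_s(\cdot,0).
\end{equation}
In particular $g$ has a continuous representative in each cell.

\subsection{Gevrey regularity in time}

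The vector $w=(y,y_s,q)$ satisfies $\cL w=S(x,w)$, where
\begin{align*}
\cL w&=\big(\partial_sw_1+\Delta w_1,\ \ \partial_sw_2+\Delta w_2+k\partial_sw_3,\ \ \partial_sw_3-\Delta w_3\big),\\
S(x,w)&=\big(f(w_1)-kw_3,\ \ f'(w_1)w_2,\ \ -f'(w_1)w_3+\chi_{\Od}w_1-g\big).
\end{align*}
We first prove an estimate for $\cL$ in which $k$ is only measurable and may change sign. Put $m=N+3$.

\begin{lemma}\label{linear}
Let $|k(x)|\le L$. Let $w:B_4\times(0,4)\to\R^3$ have bounded $s$-derivatives of all orders, and assume that
\[
|w|\le1,\qquad|\cL w^{(j)}|\le L\Big(1+\sum_{i\le j}|w^{(i)}|\Big)\quad(0\le j\le m).
\]
Then $|w_s|\le C(N,L)$ in $B_1\times(1,2)$. The same bound holds in $B_1\times(0,2)$ if, for some $n\in\{m-1,m\}$ and some constant $k_0$ with $|k_0|\ge1/L$,
\begin{equation}\label{bc}
w_2^{(n)}=-kw_3^{(n)}=-k_0w_3^{(n)}\quad\text{at }s=0 .
\end{equation}
\end{lemma}

\begin{proof}
For the first assertion, apply the interior $W^{2,1}_p$ estimates to $w_3,w_2,w_1$, in this order, and then to their first $s$-derivatives.

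Assume \eqref{bc}. Let $\|\cdot\|_r$ be the norm of $L^2(B_r\times(0,r))$, and put
\[
\Phi(r)=1+\sum_{j\le n}\|w^{(j)}\|_r,\qquad\Psi(r)=1+\sum_{j<n}\|w^{(j)}\|_r .
\]
Fix $3\le r<r'\le4$ and $\delta=(r'-r)/3$. Let $\zeta$ be a cutoff equal to $1$ on $B_{r+2\delta}\times[0,r+2\delta)$ and supported in $B_{r'}\times[0,r')$, with derivatives of order $i$ bounded by $C\delta^{-i}$.

Put $Z=w_2^{(n)}$ and $P=w_3^{(n)}$, and let $G$ and $F$ be the last two components of $\cL w^{(n)}$. The local conservation law for the Hamiltonian reads
\[
\partial_s\Big(ZP+\frac k2P^2\Big)=Z\Delta P-P\Delta Z+GP+FZ .
\]
By \eqref{bc}, the quantity in parentheses equals $-\frac{k_0}2P^2$ at $s=0$. Multiply by $\zeta^2$ and integrate, using
\[
\int\zeta^2(Z\Delta P-P\Delta Z)\,dx=-\int Z\big(2\nabla(\zeta^2)\cdot\nabla P+P\Delta(\zeta^2)\big)\,dx .
\]
This gives
\[
\|\zeta P(\cdot,0)\|^2_{L^2}\le C\delta^{-1}\Phi(r')\|\zeta\nabla P\|_{r'}+C\delta^{-2}\Phi(r')^2 .
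\]
The energy estimate for $P_s-\Delta P=F$ is
\[
\|\zeta\nabla P\|_{r'}^2\le\|\zeta P(\cdot,0)\|_{L^2}^2+C\delta^{-2}\Phi(r')^2 .
\]
Together they yield $\|\nabla P\|_{r+2\delta}\le C\delta^{-1}\Phi(r')$.

Next, $\|P-\Delta w_3^{(n-1)}\|_{r'}\le C\Psi(r')$. Comparing $P$ with its mollification in $x$ at a scale $\sigma\le\delta$, we get
\[
\|P\|_{r+\delta}\le C\sigma\delta^{-1}\Phi(r')+C\sigma^{-2}\Psi(r').
\]
The local estimate for $\partial_s+\Delta$, applied to $w_1^{(n-1)}$ and $w_2^{(n-1)}$, gives
\[
\|w_1^{(n)}\|_r+\|w_2^{(n)}\|_r\le C\|P\|_{r+\delta}+C\delta^{-2}\Psi(r').
\]
Since $|w|\le1$, interpolation in $s$ gives $\Psi(r')\le\theta\Phi(r')+C\theta^{1-n}$ for $0<\theta\le1$. Choose $\sigma$ to be a small multiple of $\delta$, and then $\theta$ a small multiple of $\sigma^2$. We obtain \eqref{absorb} with $\beta=2n$. Hence $\Phi(3)\le C$.

It follows that $w^{(j)}(\cdot,s)$ is bounded in $L^2(B_3)$ for $j\le m-2$, uniformly in $s<3$. Moreover $|\Delta w^{(j)}|\le C(1+\sum_{i\le j+1}|w^{(i)}|)$. Apply the interior elliptic estimates and the Sobolev embedding at fixed $s$. Each application lowers the largest $j$ by one and raises the exponent of integrability. After at most $N$ steps we reach $L^\infty(B_1)$, for $j\le m-2-N=1$.
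\end{proof}

The induction below uses nested domains, as in Morrey and Nirenberg \cite{MN}.

\begin{proposition}\label{gevrey}
If $x_0$ is regular, there are $R,A>0$ such that
\[
|(y,q)^{(n)}|\le A^{n+1}(n!)^2\quad\text{in }B_{R/2}(x_0)\times(0,R/2),\quad\text{for all }n\ge0 .
\]
\end{proposition}

\begin{proof}
Take $R\le1$ as in the definition of a regular point, and small. By analyticity there is $K\ge1$ such that $\|D_w^lS(x,w(x,s))\|\le l!\,K^l$ for all $l\ge1$. Hence, for $p\ge1$,
\begin{equation}\label{faa}
|\partial_s^p[S(x,w)]|\le p!\sum_{l\ge1}K^l\sum_{\substack{i_1+\dots+i_l=p\\ i_1,\dots,i_l\ge1}}\ \prod_{a=1}^l\frac{|w^{(i_a)}|}{i_a!}.
\end{equation}
For each $l$ we also have
\begin{equation}\label{comb}
\sum_{\substack{i_1+\dots+i_l=p\\ i_1,\dots,i_l\ge1}}i_1!\cdots i_l!\le p!\,.
\end{equation}
This follows by induction on $l$ from $\sum_{i=1}^{p-1}i!(p-i)!\le p!$.

Put $D(x,s)=R-\max\{|x-x_0|,s\}$ and
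\[
b_n=\sup_{B_R(x_0)\times(0,R)}\frac{D^{2n}|w^{(n)}|}{(n!)^2},\qquad e(i)=\max\Big\{\frac i{2m},\ i-m+\frac12\Big\}.
\]
Each $b_n$ is finite. It suffices to show that, for $A$ large,
\begin{equation}\label{ind}
b_i\le\frac1{2K}A^{e(i)}\qquad(i\ge1).
\end{equation}
This holds for $i\le m$ if $A$ is large. Assume it for $i\le n$, where $n\ge m$. Below, $C$ does not depend on $n$ or $A$.

Fix $(x,s)$ and put $D=D(x,s)$, $\delta=D/(8n)$. Let $s_1=0$ if $s<2\delta^2$, and $s_1=s-\frac32\delta^2$ otherwise. On $B_{4\delta}(x)\times(s_1,s_1+4\delta^2)$ the function $D(\cdot)$ is at least $(1-\frac1{2n})D$. Consider
\[
\tilde w(X,\sigma)=w^{(n)}(x+\delta X,s_1+\delta^2\sigma),\qquad\Lambda=(n!)^2D^{-2n}A^{e(n)+1/2}.
\]
Then $|\tilde w|\le C\Lambda$ in $B_4\times(0,4)$. For $0\le j\le m$ and $p=n+j$ we have $\cL\tilde w^{(j)}=\delta^{2+2j}\partial_s^p[S(x,w)]$, with $k$ rescaled. We divide the terms of \eqref{faa} into two groups.

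\emph{Terms with an index $i>n$.} The other indices add up to less than $m$. So the number of these terms is bounded independently of $n$, and each is at most $C(2n)^{p-i}|w^{(i)}|$. Since $2n\delta^2\le1$, they contribute at most $C\sum_{i\le j}|\tilde w^{(i)}|$.

\emph{Terms with all indices at most $n$.} The function $e$ is convex and $e(0)=0$, so
\[
\sum_ae(i_a)\le e(n)+e(j)\le e(n)+\tfrac12 .
\]
By \eqref{comb} and \eqref{ind}, these terms contribute at most
\[
C\delta^{2+2j}(p!)^2D^{-2p}A^{e(n)+1/2}\le C\Lambda .
\]

So Lemma \ref{linear} applies to $\tilde w/(C\Lambda)$. When $s_1=0$, condition \eqref{bc} follows from \eqref{odd}, because one of $n+m-1$ and $n+m$ is odd. We obtain $\delta^2|w^{(n+1)}(x,s)|\le C\Lambda$, and hence $b_{n+1}\le CA^{e(n)+1/2}$. Since $e(n+1)=e(n)+1$, this proves \eqref{ind} for $n+1$ as soon as $A\ge(2KC)^2$.
\end{proof}

\section{The null controllability problem: observability inequalities}\label{sec:obs}

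\subsection{A local inequality}

The following three-cylinder inequality has a constant $C_0$ that does not depend on the radius. This will be essential.

\begin{lemma}\label{three}
There are $C_0>0$ and $c_0\in(0,1)$, depending only on $N$, with the following property. Let $r\le1$ and $L>0$. Let $I$ be an interval whose length $\delta$ is small in terms of $r$ and $L$, and let $I'$ be the concentric interval of length $c_0\delta$. If $u=(u_1,u_2)\in W^{2,1}_2(B_{4r}\times I)$ satisfies
\[
|\partial_su_1+\Delta u_1|+|\partial_su_2-\Delta u_2|\le L|u|,
\]
then
\[
\|u\|_{L^2(B_{2r}\times I')}\le e^{C_0r^2/\delta}\|u\|_{L^2(B_r\times I)}+e^{-2r^2/\delta}\|u\|_{L^2(B_{4r}\times I)} .
\]
\end{lemma}

\begin{proof}
Rescale to $r=1$ and $I=(0,\tau)$, where $\tau=\delta/r^2\le1$. Put $\vartheta(s)=\tau/(s(\tau-s))\ge4/\tau$. We use the Carleman inequality of Fursikov and Imanuvilov \cite{FI,FCG} in $B_4$, built on the function $16-|x|^2$. It provides a positive, strictly increasing function $\alpha$ on $[0,4]$ and constants $C,\sigma_0$, independent of $\tau$, such that
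\[
\iint_{B_4\times I}(\sigma\vartheta)^3e^{-2\sigma\vartheta\alpha(|x|)}|z|^2\le C\iint_{B_4\times I}e^{-2\sigma\vartheta\alpha(|x|)}|z_s\pm\Delta z|^2+C\iint_{B_1\times I}(\sigma\vartheta)^3e^{-2\sigma\vartheta\alpha(|x|)}|z|^2
\]
for $\sigma\ge\sigma_0$ and $z=0$ on $\partial B_4$. The weight is the same for both signs.

Apply this to $\zeta u_1$ and $\zeta u_2$, where $\zeta\in C_c^\infty(B_4)$ equals $1$ on $B_3$. For small $\tau$, the terms $L|u|$ are absorbed. The commutators are supported in $\{|x|\ge3\}$, and Caccioppoli's inequality gives $\iint_{\operatorname{supp}\zeta\times I}\vartheta^{-2}|\nabla u|^2\le C\|u\|^2_{L^2(B_4\times I)}$.

Choose $c_0$ so that $\alpha_1=\alpha(2)/(1-c_0^2)<\alpha(3)$. On $B_2\times I'$ we have $\vartheta\alpha\le4\alpha_1/\tau$. Therefore
\[
\|u\|^2_{L^2(B_2\times I')}\le Ce^{8\sigma\alpha_1/\tau}\|u\|^2_{L^2(B_1\times I)}+C\tau^{-2}e^{-8\sigma(\alpha(3)-\alpha_1)/\tau}\|u\|^2_{L^2(B_4\times I)} .
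\]
Fix $\sigma\ge\sigma_0$ with $\sigma(\alpha(3)-\alpha_1)\ge1$, and take $\tau$ small.
\end{proof}

\subsection{A global inequality and the proof of Theorem \ref{suff}}

Let $\|a\|_\infty,\|c\|_\infty\le\|f'\|_\infty$, and consider the adjoint system
\begin{equation}\label{adj}
\begin{cases}
-\varphi_t-\Delta\varphi+a\varphi=\theta\chi_{\Od},\quad\theta_t-\Delta\theta+c\theta=k\varphi\quad\text{in }Q,\\
\varphi=\theta=0\ \text{ on }\Sigma,\quad\varphi(\cdot,T)=\varphi^T\in L^2(\Omega),\quad\theta(\cdot,0)=0 .
\end{cases}
\end{equation}
The following is proved in \cite[Section 3]{HdT}. If $\omega\cap\Od\ne\emptyset$, there are $\ell_0,\kappa,C$, depending only on the sets, on $T$ and on $\|f'\|_\infty$, such that for $\ell,\gamma\ge\ell_0$ and $\rho=e^{\kappa/(T-t)}$,
\begin{equation}\label{obs0}
\|\varphi(\cdot,0)\|_{L^2(\Omega)}+\|\rho^{-1}\varphi\|_{L^2(Q)}+\|\rho^{-1}\theta\|_{L^2(Q)}\le C\|\varphi\|_{L^2(\omega\times(0,T))} .
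\end{equation}
We shall increase $\ell_0$ finitely many times, keeping the same dependence.

\begin{proposition}\label{obs}
Under the same assumptions, $\|\rho_*^{-1}\theta\|_{L^2(Q)}\le C\|\varphi\|_{L^2(\omega\times(0,T))}$.
\end{proposition}

\begin{proof}
Put $Q_r=B_r\times(-r^2,0)$. Suppose that in $Q_1$
\[
\theta=-\varphi_t-\Delta\varphi+a\varphi,\qquad|\theta_t-\Delta\theta|\le L(|\theta|+|\varphi|),\qquad|a|\le L .
\]
We claim that $\|\theta\|_{L^2(Q_{1/2})}\le C\|\varphi\|$, where $\|\varphi\|=\|\varphi\|_{L^2(Q_1)}$.

Let $\Phi(r)=\|\theta\|_{L^2(Q_r)}$, and take $\frac12\le r<r'\le1$, $\delta=r'-r$. The local estimate for the forward equation holds up to $t=0$, so
\[
X:=\|\theta\|_{W^{2,1}_2(Q_{r+\delta/2})}\le C\delta^{-2}(\Phi(r')+\|\varphi\|).
\]
For $\eps\le\delta^2$, take a cutoff $\zeta\in C_c^\infty(Q_{r+\delta/2})$ equal to $1$ on $Q_r\cap\{t<-\eps\}$. Then
\[
\iint\zeta\theta^2=\iint\varphi\,(\partial_t-\Delta+a)(\zeta\theta)\le C\eps^{-1}\|\varphi\|X,\qquad\iint_{Q_r\cap\{t>-\eps\}}\theta^2\le C\eps X^2 .
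\]
With $\eps$ a small multiple of $\delta^4$, this gives $\Phi(r)\le\frac12\Phi(r')+C\delta^{-6}\|\varphi\|$. The claim follows from \eqref{absorb}.

By scaling, the solution of \eqref{adj} satisfies $\|r^2\theta\|_{L^2(Q_{r/2})}\le C\|\varphi\|_{L^2(Q_r)}$ on every translate of $Q_r$, $r\le1$, contained in $(\omega\cap\Od)\times(0,T)$. Take a Whitney covering of $(\omega\cap\Od)\times(T/2,T)$ by cylinders $Q_{r/2}$ of this kind, with $r$ comparable to $d(x)$ and with bounded overlap of the $Q_r$. Summing gives
\[
\|d^2\theta\|_{L^2(\Omega\times(T/2,T))}\le C\|\varphi\|_{L^2(\omega\times(0,T))}.
\]
Since $\rho$ is bounded on $(0,T/2)$, this and \eqref{obs0} prove the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
For large $\ell_0$, the system
\begin{equation}\label{lin}
y_t-\Delta y+ay=h\chi_\omega+kq+F_1,\qquad-q_t-\Delta q+cq=y\chi_{\Od}+F_2,
\end{equation}
with the side conditions of \eqref{OS}, is well posed by contraction. Duality with \eqref{adj} gives
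\[
\int_\Omega y(\cdot,T)\varphi^T=\int_\Omega y_0\varphi(\cdot,0)+\iint_Q(h\chi_\omega\varphi+F_1\varphi+F_2\theta).
\]
By \eqref{obs0}, Proposition \ref{obs} and the Hahn--Banach theorem, there is $h$ such that $y(\cdot,T)=0$ and
\begin{equation}\label{cost}
\|h\|_{L^2}\le C\big(\|y_0\|_{L^2}+\|\rho F_1\|_{L^2}+\|\rho_*F_2\|_{L^2}\big).
\end{equation}

We pass to the nonlinear system by a fixed point argument, as in \cite{HdT}. For $z\in L^2(Q)$ take $a=\int_0^1f'(\sigma z)\,d\sigma$, $c=f'(z)$, $F_1=0$ and $F_2=-y_d\chi_{\Od}$. Let $\Lambda(z)$ be the set of states $y$ with $y(\cdot,T)=0$ produced by controls that satisfy \eqref{cost}.

These sets are nonempty and convex. By the Aubin--Lions lemma they lie in a fixed compact subset of $L^2(Q)$. The graph of $\Lambda$ is closed, since along a subsequence the coefficients converge boundedly a.e.\ and the controls converge weakly. Kakutani's theorem gives a solution of \eqref{OS} with $y(\cdot,T)=0$. It satisfies $\|q\|_{L^2}\le C(\|y_0\|_{L^2}+\|\rho_*y_d\|_{L^2})$, uniformly in $\ell,\gamma\ge\ell_0$.

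Let $y+z$ be the state corresponding to $(\bar v+v,\bar\psi+\psi)$ and the same $h$. The equation for $q$ gives
\begin{align*}
J(\bar v+v,\bar\psi+\psi;h)-J(\bar v,\bar\psi;h)={}&\frac{\ell^2}2\|v\|^2_{L^2}-\frac{\gamma^2}2\|\psi\|^2_{L^2}+\frac12\|z\chi_{\Od}\|^2_{L^2}\\
&-\iint_Qq\big(f(y+z)-f(y)-f'(y)z\big).
\end{align*}
We have $\|z\|_{W^{2,1}_2(Q)}\le C(\|v\|_{L^2}+\|\psi\|_{L^2})$. The last integral vanishes if $f$ is linear. In general it is at most $C\|q\|_{L^2}\|z\|_{L^4}^2$ in absolute value, and $W^{2,1}_2(Q)\subset L^4(Q)$ for $N\le6$.

For $\ell$ and $\gamma$ as in the statement, the difference is therefore positive when $\psi=0$, $v\neq0$, and negative when $v=0$, $\psi\ne0$. So $(\bar v,\bar\psi)$ is a strict saddle point, and hence the only one.
\end{proof}

\section{Proof of Theorem \ref{rigid}}\label{sec:rigid}

We return to the notation of Section \ref{sec:final}. Let $V$ be the largest open subset of $U$ on which $g=0$ a.e.

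\begin{proposition}\label{closed}
Every regular point of $\overline V\cap U$ belongs to $V$.
\end{proposition}

\begin{proof}
Let $x_0$ be such a point, and take $R$ and $A$ from Proposition \ref{gevrey}. Since $g$ does not depend on time, the pair $u=(y_s,q_s)$ solves the homogeneous system
\[
\partial_su_1+\Delta u_1=f'(y)u_1-ku_2,\qquad\partial_su_2-\Delta u_2=-f'(y)u_2+(\chi_{\Od}-f''(y)q)u_1 .
\]
Its coefficients are bounded, so Lemma \ref{three} applies.

By Lemma \ref{order}, all $s$-derivatives of $(y,q)$ vanish on $(V\cap B_R(x_0))\times\{0\}$. Taylor's formula and Proposition \ref{gevrey} give
\[
|u(x,s)|\le A^{n+2}(n+1)^2\,n!\,s^n\qquad\text{for }x\in V\cap B_{R/2}(x_0)\text{ and all }n .
\]
Taking $n$ close to $1/(eAs)$, we obtain
\begin{equation}\label{uniform}
|u(x,s)|\le Ce^{-c/s}\qquad\text{in }(V\cap B_{R/2}(x_0))\times(0,R/2).
\end{equation}
Here $c>0$ does not depend on the distance from $x$ to $\partial V$.

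Fix $r_0<R/10$ with $C_0r_0^2<c$, and $x_1\in V$ with $|x_1-x_0|<r_0$. Suppose that $B_r(x_1)\subset V$ for some $r\le r_0$. Lemma \ref{three} with $I=(0,\delta)$ and \eqref{uniform} give
\[
\|u\|_{L^2(B_{2r}(x_1)\times I')}\le Ce^{(C_0r^2-c)/\delta}+Ce^{-2r^2/\delta}.
\]
By \eqref{gtrace}, $u_2=-g+O(s)$. Dividing by $\sqrt\delta$ and letting $\delta\to0$, we find $B_{2r}(x_1)\subset V$. Finitely many doublings give $x_0\in B_{r_0}(x_1)\subset V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
(i) All points of a cell $W$ are regular. So $V\cap W$ is open and closed in $W$.

(ii) We show that $V$ is closed in $U$. Since $\ell\ne\gamma$, each point of $U\setminus\partial\cO$ lies in a cell. It remains to consider $x_0\in\overline V\cap U\cap\partial\cO$.

The surface $\partial\cO$ splits a small neighborhood of $x_0$ into two cells $E_-$ and $E_+$. One of them, say $E_-$, meets $V$, and so $E_-\subset V$ by (i). If $E_+$ also meets $V$, then $x_0\in V$ for the same reason.

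Otherwise $\Od\cap E_+$ is dense in $E_+$. As $g$ is continuous in $E_+$, it coincides there with the smooth extension $\tilde g$ of $y_d$. Thus $g=\tilde g\chi_{E_+}$ near $x_0$. By Lemma \ref{nojump}, $\tilde g$ vanishes to infinite order at every point of $\partial\cO$ near $x_0$.

Take $(x,s)$ near $(x_0,0)$ with $s>0$, and put $r=\operatorname{dist}(x,\partial\cO)+\sqrt s$. By Taylor's formula and Lemma \ref{order},
\[
|y|+|q|+|g|\le C_jr^j\quad\text{in }B_r(x)\times(0,2r^2),\quad\text{for every }j .
\]
We apply Lemma \ref{interior} in the cylinder of radius $r/10$ centered at $(x,s)$.
\begin{itemize}
\item If $\sqrt s\ge r/10$, this cylinder lies in the region of positive times.
\item If $\sqrt s<r/10$, then $B_{r/2}(x)$ is a cell. We use the extension of Lemma \ref{reflect}, which is $O(r^{j-2})$ on the cylinder.
\end{itemize}
In both cases $|(y,q)^{(n)}(x,s)|\le C_{j,n}r^{j-2-2n}$ for $j\ge2$. Taking $j=2n+2$, we see that every $s$-derivative is bounded in a fixed neighborhood of $(x_0,0)$.

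The first equality in \eqref{odd} holds in both cells, and hence a.e. In $E_-\subset V$ we have $q^{(n)}(\cdot,0)=0$ by Lemma \ref{order}. So the second equality holds with $k_0$ equal to the value of $k$ in $E_+$. Therefore $x_0$ is regular, and Proposition \ref{closed} gives $x_0\in V$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Every component of $U$ comes arbitrarily close to $\partial\Omega$, so it contains an open set on which $y_d=0$. If $y_d$ is admissible, Theorem \ref{rigid}(ii) gives $y_d=0$ in $U$.

Conversely, let $\operatorname{supp}y_d\subset\overline\omega$. Every point outside $\omega$ is a limit of points outside $\overline\omega$. So $y_d$ vanishes, with all its derivatives, outside $\omega\cap\Od$. Hence $|y_d|\le Cd^2$, and Theorem \ref{suff} applies.
\end{proof}

\section{Proof of Theorem \ref{profile}}\label{sec:profile}

\subsection{The necessary condition}

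We may assume that $|\hat\phi|\le1$ in the right half-plane. Suppose that \eqref{laplace} fails for every $c>0$. Then there is a sequence $\mu\to\infty$ along which
\begin{equation}\label{slow}
|\hat\phi(\mu^2)|\ge e^{-o(\mu)} .
\end{equation}
We shall deduce that $V\cap W$ is closed in $W$, with $V$ as in Section \ref{sec:rigid}. This contradicts the hypothesis on $g$. As in the gap theorems for power series, \eqref{slow} will let us separate the low frequencies of $g$ from the high ones.

Let $x_0\in\overline V\cap W$ and $B=B_R(x_0)\Subset W$, with $R\le1$. In this subsection $k$ denotes its constant value in $W$. The operator $\cA=\Delta^2-k\chi_{\Od}$ is self-adjoint and bounded below in $L^2(\R^N)$.

Extend $y$, $q$ and $\phi$ by zero to $s<0$. Elimination of $q$ gives
\[
y_{ss}-\cA y=k\phi g\qquad\text{in }B\times(-\infty,T).
\]
Let $\eta(s)$ be smooth, equal to $1$ for $s\le T/2$ and to $0$ near $T$. For $|\arg z|<\pi$ put
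\[
Y(z)=\int_0^Te^{-s\sqrt z}\eta(s)y(\cdot,s)\,ds,\qquad\Phi(z)=\hat\phi(\sqrt z).
\]
Both functions are bounded and holomorphic. For $|\arg z|\le\frac14$,
\begin{equation}\label{Yeq}
(z-\cA)Y(z)=k\Phi(z)g+O\big(e^{-T\sqrt{|z|}/4}\big)\qquad\text{in }L^2(B).
\end{equation}
Finally, put $g_0=kg\chi_B$ and $F(z)=(z-\cA)^{-1}g_0$.

\medskip
\textit{Step 1. Local decay.} There is $c_1=c_1(N)>0$ such that, for concentric balls, $|\arg z|\ge\frac14$ and $|z|$ large,
\begin{equation}\label{agmon}
\|u\|_{L^2(B_\sigma)}\le Ce^{-c_1\delta|z|^{1/4}}\|u\|_{L^2(B_{\sigma+\delta})}+C\|(z-\cA)u\|_{L^2(B_{\sigma+\delta})} .
\end{equation}
To see this, note that for $|z|=1$ the operator $(z-\Delta^2)^{-1}$ is uniformly bounded, and that its kernel and the derivatives of its kernel decay exponentially. Apply it to a cutoff of $u$ and rescale. For a large fixed $M$ and $\sigma'=\sigma+M|z|^{-1/4}$, this gives
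\[
\|u\|_{L^2(B_\sigma)}\le\tfrac14\|u\|_{L^2(B_{\sigma'})}+C|z|^{-1}\|(z-\Delta^2)u\|_{L^2(B_{\sigma'})}.
\]
For large $|z|$ we may replace $\Delta^2$ by $\cA$ and $\frac14$ by $\frac12$. Iteration gives \eqref{agmon}.

Suppose now that $B_{3r/2}(x_1)\subset V$ and $B_{4r}(x_1)\subset B_{R/2}(x_0)$. Let $\|\cdot\|_*$ be the norm of $L^2(B_{5r/4}(x_1))$. For large $|z|$,
\begin{align}
\|F(z)\|_*&\le Ce^{-c_r|z|^{1/4}}&&\text{if }|\arg z|\ge\tfrac14,\label{e1}\\
\|Y(z)\|_*&\le Ce^{-c_r|z|^{1/4}}&&\text{if }|\arg z|\le\tfrac14,\label{e2}\\
\|Y(z)-\Phi(z)F(z)\|_*&\le Ce^{-16\eps|z|^{1/4}}&&\text{if }|\arg z|=\tfrac14.\label{e3}
\end{align}
Here $c_r>0$ depends on $r$, but $\eps=c_1R/32$ does not.

Estimate \eqref{e1}, and \eqref{e2} on the two boundary rays, follow from \eqref{Yeq} and \eqref{agmon} in $B_{3r/2}(x_1)$, where $g=0$. The Phragm\'en--Lindel\"of principle extends \eqref{e2} to the sector, with a smaller $c_r$. Estimate \eqref{e3} follows from \eqref{Yeq} and \eqref{agmon} in $B$.

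\medskip
\textit{Step 2. The low frequency part of $g$.} Fix $K>1$ with $(2K^8)^\eps e^{-c_rK}\le e^{-2\eps}$, and let
\[
\mathcal S=\big\{\mu^4\le|z|\le K^4\mu^4,\ |\arg z|\le\tfrac14\big\}.
\]
Take a fixed, smooth, connected, compact neighborhood of $\mu^{-4}\mathcal S$ inside $\{|z|>\frac12,\ |\arg z|<1\}$. Let $z_i$ be the zeros of $\Phi$, with multiplicity, for which $\mu^{-4}z_i$ lies in this neighborhood. By \eqref{slow} and Jensen's inequality, their number is $o(\mu)$. Put $\Pi(z)=\prod_i(1-z/z_i)$.

By the maximum principle on a larger domain, $|\Phi/\Pi|\le e^{o(\mu)}$ on the dilated neighborhood. The function $\Phi/\Pi$ has no zeros there, and its modulus at $\mu^4$ is at least $e^{-o(\mu)}$. Harnack's inequality for $\log|\Phi/\Pi|$ therefore gives
\begin{equation}\label{minmod}
\Pi/\Phi\text{ is holomorphic near }\mathcal S,\qquad|\Pi/\Phi|\le e^{o(\mu)}\text{ on }\mathcal S .
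\end{equation}
Also $|\Pi|\le e^{o(\mu)}$ for $|z|\le K^4\mu^4$.

Let $n=\lfloor\eps\mu\rfloor$, and define
\[
M_\mu(z)=\Pi(z)(1-z/\mu^4)^n,\qquad g_\mu=M_\mu(\cA)\,\chi_{(-\infty,\mu^4]}(\cA)\,g_0 .
\]
For $0\le z\le\mu^4$ and large $\mu$ we have $|M_\mu(z)|\le\exp((2\deg\Pi-n)z/\mu^4)\le1$. Moreover $M_\mu\to1$ locally uniformly. By the spectral theorem,
\begin{equation}\label{conv}
g_\mu\to g_0\quad\text{in }L^2(\R^N).
\end{equation}

We claim that, for large $\mu$,
\begin{equation}\label{low}
\|(\cA/\mu^4)^jg_\mu\|_*\le e^{-\eps\mu}\qquad(0\le j\le n).
\end{equation}
Put $H(z)=(z/\mu^4)^jM_\mu(z)$. Then
\[
(\cA/\mu^4)^jg_\mu=\frac1{2\pi i}\oint_{|z|=\mu^4}H(z)F(z)\,dz .
\]
The integrand is bounded, because $H(\mu^4)=0$ and $\|F(z)\|_{L^2}\le C/|\operatorname{Im}z|$. For $|z|=(\tau\mu)^4$ with $1\le\tau\le K$,
\[
|H(z)/\Pi(z)|\le(2\tau^8)^{\eps\mu}\le e^{8\eps\tau\mu}.
\]
We estimate the integral in four moves. Each error is at most $4^{-n}e^{o(\mu)}$ in the norm $\|\cdot\|_*$.
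\begin{enumerate}
\item Discard the arc $|z|=\mu^4$, $|\arg z|\le\frac14$, on which $|1-z/\mu^4|\le\frac14$.
\item By Cauchy's theorem, replace the rest of the circle by the two straight sides of $\mathcal S$ and the arc $|z|=K^4\mu^4$, $|\arg z|\ge\frac14$. Discard this arc, using \eqref{e1} and the choice of $K$.
\item On the straight sides replace $HF$ by $(H/\Phi)Y$, using \eqref{e3} and \eqref{minmod}.
\item The function $(H/\Phi)Y$ is holomorphic near $\mathcal S$, so the straight sides may be exchanged for the two curved sides. By \eqref{minmod}, the inner one is small as in the first move. The outer one is small by \eqref{e2}.
\end{enumerate}
Since $\log4>1$, this proves \eqref{low}.

\medskip
\textit{Step 3. Propagation.} Let $I$ be the interval of length $\delta=r/\mu$ centered at $0$. Define
\[
u_1(s)=\sum_{j\ge0}\frac{s^{2j}}{(2j)!}\cA^jg_\mu,\qquad u_2=\partial_su_1+\Delta u_1 .
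\]
Then $\partial_s^2u_1=\cA u_1$, and so $\partial_su_2-\Delta u_2=-k\chi_{\Od}u_1$. Thus Lemma \ref{three} applies to $u=(u_1,u_2)$. Since $\|\cA^jg_\mu\|_{L^2}\le C\mu^{4j}$, for $s\in I$ we have
\begin{equation}\label{glob}
\|u(s)\|_{L^2(\R^N)}+\|\partial_su_1(s)\|_{L^2(\R^N)}\le\mu^Ce^{r\mu/2}.
\end{equation}

Next, use \eqref{low} for the terms $j\le n$ of the series, and the bound $\sum_{i\ge2n}(r\mu)^i/i!\le e^{3r\mu-2n}$ for the others. We find that $u_1$, $\partial_su_1$ and $\partial_s^2u_1$ are at most $\mu^Ce^{(3r-\eps)\mu}$ in the norm $\|\cdot\|_*$. The interior estimate for $\Delta^2$ gives the same bound for $u_2$ in $L^2(B_r(x_1))$.

Assume that $(C_0+5)r\le\eps$. Since $r^2/\delta=r\mu$, Lemma \ref{three} gives
\[
\|u\|_{L^2(B_{2r}(x_1)\times I')}\le\mu^Ce^{-3r\mu/2}.
\]
With norms taken in this cylinder, \eqref{glob} now yields
\[
\|g_\mu\|^2_{L^2(B_{2r}(x_1))}\le|I'|^{-1}\|u_1\|^2+2\|u_1\|\,\|\partial_su_1\|\le\mu^Ce^{-r\mu}.
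\]
By \eqref{conv}, $B_{2r}(x_1)\subset V$.

Let $r_0=\min\{R/10,\eps/(C_0+5)\}$, and choose $x_1\in V$ with $|x_1-x_0|<r_0$. We have shown that $B_{3r/2}(x_1)\subset V$ implies $B_{2r}(x_1)\subset V$ whenever $r\le r_0$. Hence $x_0\in V$. This proves (i).

\subsection{The sufficient condition}

For $h=0$, the pair $u=(y,q)$ solves
\[
u_s=\cH u+\phi(s)G,\qquad\cH(y,q)=(-\Delta y-kq,\ \Delta q+\chi_{\Od}y),\qquad G=(0,-g),
\]
in $L^2(\Omega)^2$, with Dirichlet conditions. After multiplying $q$ by a suitable constant, $\cH$ is the sum of the self-adjoint operator $\operatorname{diag}(-\Delta,\Delta)$ and an operator of norm at most $\|k\|_\infty^{1/2}$. For large $\ell_0$, this norm is less than half the first Dirichlet eigenvalue. Hence
\[
\|(p-\cH)^{-1}\|\le\frac C{1+|p|}\qquad\text{for }p=0\text{ and for }\frac\pi4\le|\arg p|\le\frac\pi2 .
\]

Extend $\phi$ by zero and put $X(p)=\hat\phi(p)(p-\cH)^{-1}G$. By Plancherel's theorem,
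\[
u^0(s)=\frac1{2\pi i}\int_{i\R}e^{ps}X(p)\,dp
\]
belongs to $H^1(\R;L^2(\Omega)^2)\cap L^2(\R;D(\cH))$ and solves $u^0_s=\cH u^0+\phi G$. We have to remove its value at $s=0$.

The function $\hat\phi$ is bounded in the closed right half-plane and tends to zero at infinity there. So $u^0(0)=\frac1{2\pi i}\int_\Gamma X(p)\,dp$, where $\Gamma$ consists of the rays $\arg p=\pm\pi/4$, oriented upwards. By \eqref{laplace} and the Phragm\'en--Lindel\"of principle in the two quadrants,
\[
|\hat\phi(p)|\le Ce^{-c\sqrt{|p|}/2}\qquad\text{for }|\arg p|\le\pi/4,
\]
because $\sin(\pi/8)/\sin(\pi/4)>\frac12$.

Let $\Gamma_s=\Gamma\cap\{|p|\le(c/4s)^2\}$, and define
\[
u^1(s)=\frac1{2\pi i}\int_{\Gamma_s}e^{ps}X(p)\,dp\qquad(s>0).
\]
For $|p|\le(c/4s)^2$ we have $|e^{ps}|\le e^{c\sqrt{|p|}/4}$. Therefore $u^1\in C([0,T];D(\cH))$ and $u^1(0)=u^0(0)$.

The function $u^1_s-\cH u^1$ consists of two terms from the endpoints of $\Gamma_s$ and of the term $\frac G{2\pi i}\int_{\Gamma_s}e^{ps}\hat\phi(p)\,dp$. By Cauchy's theorem, this last integral can be taken over the arc $|p|=(c/4s)^2$, $|\arg p|\le\pi/4$. It follows that
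\[
\|u^1_s-\cH u^1\|_{L^2(\Omega)^2}\le Cs^{-3}e^{-c^2/(16s)} .
\]

The pair $u^0-u^1$ is real, by conjugation symmetry, and both of its components vanish at $t=T$. It solves the two equations of \eqref{OS} with $h=0$ and the given target, up to source terms whose products with $\rho$ lie in $L^2(Q)$, since $c^2/16>\kappa$.

By \eqref{cost}, there is a solution of \eqref{lin}, with zero potentials, that vanishes at $T$, has the opposite source terms, and has initial datum $y_0$ minus the first component of $u^0-u^1$ at $t=0$. The sum of the two pairs solves \eqref{OS} with $y(\cdot,T)=0$. This proves (ii). \qed

\end{document}
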